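# Contrastive Transfer Can Depend Arbitrarily on the Representation Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal representations for the spectral contrastive loss are nested, so their downstream error can only improve with the dimension $d$. We show that the SimCLR loss obeys no such law. Given any sequence of errors in $[0,1/2]$, we construct a single task on which every near-optimal $d$-dimensional representation has approximately the $d$-th error. This holds simultaneously for all $d$ from $O(\gamma^{-2}\log K)$ to $K$. It concerns population losses and needs no restriction on the function class. The augmentations have spectral gap at least $1-\gamma$ within each class and almost never change the label, so the spectral loss solves the task in every dimension $d\ge2$. The starting dimension is optimal up to the logarithm: with many negatives, SimCLR provably transfers when $d\ll\gamma^{-2}$.

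## 1 Introduction

A standard explanation of contrastive learning is that augmentations of inputs from the same class overlap. HaoChen et al. (2021) made this precise for the spectral loss. Saunshi et al. (2022) showed where the explanation stops. When augmentations are disjoint, both the spectral and SimCLR losses have optimal representations with chance-level accuracy, so guarantees that ignore the function class are vacuous. They restored a guarantee for linear classes under the spectral loss.

Their Appendix D.3.2 records a further observation that they leave unexplained. With fixed text augmentations, a recurrent network trained with SimCLR transfers well at $d=2$ and poorly at $d=128$. This suggests three questions. *Does their lower bound need disjoint augmentations? Does a reversal in $d$ need an architecture or a training algorithm to cause it? Does overlap constrain the dependence on $d$ at all?* For SimCLR, the answers are *no*, *no*, and *only in low dimension*.

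- **Every error curve occurs.** One task can realize any prescribed dependence of downstream error on $d$. For example, all optimal representations can be nearly perfect in prime dimensions and nearly useless in composite ones.
- **Vacuous bounds despite overlap.** The lower bound of Saunshi et al. survives nearly maximal overlap. In that setting it can hold for every near-optimal representation, including within a linear class.
- **A nearly sharp threshold.** A within-class spectral gap of $1-\gamma$ guarantees transfer for $d\ll\gamma^{-2}$. Arbitrary behavior begins a logarithmic factor later.

**Organization.** Section 2 fixes the setting, Section 3 describes the task, and Section 4 states the results. The proofs are in Appendices A and B.

### 1.1 Related work

The closest result is Lemma 4.1 of Saunshi et al. (2022). Like related results of Robinson et al. (2021) and Wang et al. (2022), it exhibits one bad optimum in the absence of overlap. The overlap-based guarantees of Wang et al. (2022) for InfoNCE contain a within-class variance term, which they control by assuming alignment. Lin and Mei (2025) show that low SimCLR loss gives approximately sufficient statistics, whose general downstream guarantees allow nonlinear predictors.

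Results on dimension mostly favor larger representations. Luthra et al. (2026) express task recoverability under a whitening objective as a partial sum of nonnegative terms. Xue et al. (2023) and Arvanitakis et al. (2026) prove failures caused by too few dimensions. HaoChen and Ma (2023) point out that a larger dimension can admit wrong features when the function class is restricted. We know of no earlier result prescribing the error of unrestricted population optima across dimensions.

The form of our main statement is borrowed from Chen et al. (2021), who design generalization curves for finite-sample linear regression. Recovery up to rotation when the log-density of positive pairs is bilinear appears in Zimmermann et al. (2021). We need a stable version of that principle with fewer dimensions than factors. We also use the Eckart–Young theorem and the solution of the orthogonal Procrustes problem (Schönemann, 1966).

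## 2 Preliminaries

**Augmentations.** An input $\bar x$ has a label $\bar y\in\{\pm1\}$ and a distribution $\mathcal A(\cdot\mid\bar x)$ on a finite set of views. A positive pair $(x,x^+)$ consists of two independent views of a random input. Negatives are drawn from the view marginal $\mu$.

**Contrastive learning.** For a map $f$ from views to $\mathbb R^d$, we use the SimCLR loss as defined in Equation (1) of Saunshi et al.:
$$L_n(f)=\mathbb E\log\Big(1+\sum_{i=1}^n e^{f(x)^\top f(x_i^-)-f(x)^\top f(x^+)}\Big).$$
As $n\to\infty$, $L_n(f)-\log n$ converges to the loss studied by Wang and Isola (2020),
$$L_\infty(f)=-\mathbb E\,f(x)^\top f(x^+)+\mathbb E_x\log\mathbb E_{x'\sim\mu}e^{f(x)^\top f(x')}.$$

**Downstream task.** Let $f_{\mathcal A}(\bar x)=\mathbb E[f(x)\mid\bar x]$ and
$$L_{\rm clf}(f)=\inf_w\Pr\big[\bar y\,w^\top f_{\mathcal A}(\bar x)\le0\big].$$
Ties count as errors, which rules out $w=0$.

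**Transfer bounds.** A transfer function for a task $\Gamma$ satisfies $L_{\rm clf}(f)\le\mathcal T(\Gamma,L(f),d)$ for all $f$. The linear class over features $\phi$ is $\mathcal F_\phi=\{W^\top\phi\}$.

**Definition 2.1 (Overlap).** A task is *$(\gamma,\eta)$-overlapping* if views have balanced labels $y(x)\in\{\pm1\}$ with $\Pr[y(x)\ne\bar y]\le\eta$, and every real function $h$ satisfies
$$\tfrac12\mathbb E\big[(h(x)-h(x^+))^2\,\mathbf 1\{y(x)=y(x^+)\}\big]\ge(1-\gamma)\,\mathbb E\operatorname{Var}(h\mid y).\tag{1}$$

Small $\gamma$ and $\eta$ are the best case for existing theory. By (1), the third eigenvalue of the normalized Laplacian is at least $1-\gamma$. The Laplacian form of $y$ is at most $4\eta$, so $y$ is within squared distance $4\eta/(1-\gamma)$ of the span of the first two eigenfunctions. Minimizers of the spectral loss span the leading eigenfunctions (HaoChen et al., 2021, Lemma 3.2). They therefore have error $O(\eta)$ for every $d\ge2$.

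## 3 Warm-up: two hypercubes and a hinge

Fix $\gamma,\epsilon\in(0,1/4]$ and an integer $K$. For large absolute constants $C_1,C_2,C_3$, set
$$\rho=\gamma/2,\qquad \iota=(\epsilon/22)^{3/2},\qquad \rho'=(1-\iota)\rho,\qquad p=\epsilon/8,$$
$$a=K^{-C_1},\qquad\eta=a^{C_2},\qquad k=\lceil C_3\gamma^{-2}\epsilon^{-3}\log K\rceil,\qquad d_0=2k+3.$$
We assume $d_0\le K$.

**Example 1.** A view is $x=(y,x_1,\dots,x_K)\in\{\pm1\}\times\{0,1\}\times\{\pm1\}^{K-1}$. Let $\mu_y$ be the product law on class $y$ in which $x_1\sim\mathrm{Bernoulli}(p)$ and the other bits are uniform. Coordinate $i$ is assigned a correlation $\rho_i^y$:

| Coordinates | Role | $y=+1$ | $y=-1$ |
|---|---|---|---|
| $1$ | offset | $\rho$ | $\rho$ |
| $2$ | partner of the offset | $2a$ | $2a$ |
| $3,\dots,k+2$ | strong | $\rho$ | $\rho'$ |
| $k+3,\dots,2k+2$ | strong | $\rho'$ | $\rho$ |
| $d_0\le i\le K$ | weak | $a(2-i/K)$ | $a(2-i/K)$ |

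*Regular inputs* have total mass $1-\eta$. Such an input has independent entries: a uniform label $y$, a bit $\bar x_1\sim\mathrm{Bernoulli}(p)$, and $\bar x_2,\dots,\bar x_K$ uniform on $[-\sqrt3,\sqrt3]$. A view keeps $y$ and draws its bits independently. The bit $x_1$ copies $\bar x_1$ with probability $\sqrt\rho$ and is otherwise a fresh $\mathrm{Bernoulli}(p)$. For $i\ge2$, the bit $x_i$ has mean $\sqrt{\rho_i^y}\,\bar x_i$.

*Features.* Put $\ell_b=\log\big(1+\frac{\rho}{(1-\rho)\Pr[x_1=b]}\big)$ and $\beta_i^y=\operatorname{artanh}\rho_i^y$. Define
$$\xi_1^y(x)=\frac{(-1)^{x_1}\ell_{x_1}}{\sqrt{\ell_0+\ell_1}},\qquad \xi_i^y(x)=\sqrt{\beta_i^y}\,x_i\quad(i\ge2).$$

*Rare inputs* have total mass $\eta$ and depend on a matrix $T\in[-1,1]^{K\times K}$. Suppose $m\in\mathbb R^K$ has at most one nonzero entry, of size at most $a$. Let $Q_y[m]$ be the product law on class $y$ with $\mathbb E\xi^y=m$. It exists because each feature takes one value above $a$ and one below $-a$, and it satisfies $Q_y[m]\le(2/p)\mu_y$.

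- A fraction $p/4$ of the rare inputs are *bridges*. A bridge has a uniform label, a uniform index $(i,j)\in[K]^2$, and view law $\frac12Q_+[aT_{ij}e_i]+\frac12Q_-[ae_j]$.
- The remaining rare mass is split equally between two *fillers*. The filler with label $y$ has view law $(\mu_y-\frac p4\bar Q_y)/(1-\frac p4)$, where $\bar Q_y$ averages the laws $Q_y$ used by the bridges.

Regular and rare inputs both have view marginal $\mu=\frac12(\mu_++\mu_-)$. Within a class, the nontrivial eigenvalues of the regular positive-pair chain are products of the $\rho_i^y$, hence at most $\rho$. Since $(1-\eta)(1-\rho)\ge1-\gamma$, the task is $(\gamma,\eta)$-overlapping.

Three effects govern this example. We describe them informally here and prove them in Appendix A.

**Each class is rigid.** In dimension $d$, the optimal embedding of one class is its first $d$ features, up to an orthogonal map.

**The label is not worth a dimension.** The classes are stretched along different strong coordinates. Negatives from the other class therefore carry exponentially little weight in the softmax, even when no hyperplane separates the classes.

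**Rare inputs set the relative position.** The bridges select the polar factor of the leading $d\times d$ block of $T$. Polar factors of nested blocks need not be nested. We choose $T$ so that each new dimension resets the angle between the classes in the plane of the first two features. The first feature is usually positive, so this angle controls the downstream error.

## 4 Lower bounds and a matching guarantee

### 4.1 Every error curve occurs

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\gamma,\epsilon\in(0,1/4]$ and $K\ge2$. Choose any $r_d\in[0,1/2]$ for each integer $d$ with*
$$C\gamma^{-2}\epsilon^{-3}\log K\le d\le K.$$
*Then there are a $(\gamma,K^{-10})$-overlapping task, features $\phi$ of dimension $2K+1$ that include $y$, and an integer $n_0$ for which the following holds.*

*Let $d$ be in this range, let $n_0\le n\le\infty$, and let $\mathcal F$ be any class of $d$-dimensional representations containing $\mathcal F_\phi$. Every $f\in\mathcal F$ with $L_n(f)\le\inf_{\mathcal F}L_n+K^{-C}$ satisfies*
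$$|L_{\rm clf}(f)-r_d|\le\epsilon.$$

The class $\mathcal F$ may be $\mathcal F_\phi$ itself or the class of all functions. The exponent $10$ can be replaced by any constant.

**Corollary 4.2.** *For this task and these $d,n$, every transfer function that is nondecreasing in the loss satisfies $\mathcal T(\Gamma,L_n(f),d)\ge r_d-\epsilon$ for all $f$. Some such function equals $r_d+\epsilon$ whenever the loss is within $K^{-C}$ of optimal.*

*Proof.* Given $f$, apply Theorem 4.1 to a near-minimizer whose loss is at most $L_n(f)$. For the second claim, use the value $r_d+\epsilon$ near the optimum and $1$ elsewhere. ∎

**Takeaways.** Taking $r_d\equiv1/2$ makes every monotone transfer bound vacuous on a task with nearly maximal overlap. For fixed $\gamma$ and $\epsilon$, this holds over an exponentially wide range of dimensions. Taking $\mathcal F=\mathcal F_\phi$ shows that the guarantee for linear classes in Theorem 4.5 of Saunshi et al. does not carry over to SimCLR. The optimal value of $L_\infty$ also decreases strictly with $d$ on this task. A plot of accuracy against loss through these optima can therefore rise and fall in any pattern.

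### 4.2 Overlap suffices in low dimension

**Theorem 4.3.** *Consider a $(\gamma,\eta)$-overlapping task and a class $\mathcal F$ of $d$-dimensional representations containing all multiples of $y(x)e_1$. Every $f\in\mathcal F$ satisfies*
$$L_{\rm clf}(f)=O\Big(\gamma\sqrt d+\eta\log(e/\eta)+L_\infty(f)-\inf_{\mathcal F}L_\infty\Big),$$
*with an absolute implied constant.*

For fixed $\epsilon$, the starting dimension in Theorem 4.1 is therefore optimal up to the factor $\log K$.

## 5 Conclusion

Overlap guarantees transfer for SimCLR up to dimension about $\gamma^{-2}$. Slightly beyond that point it leaves the downstream error unconstrained, and success in one dimension says nothing about the next.

Our task is designed, and we do not claim that its mechanism caused the reversal observed by Saunshi et al. The results concern unnormalized representations, sufficiently many negatives, and, in Theorem 4.1, inverse-polynomial optimization error. Extending them to unit-norm representations or few negatives remains open, as does removing the logarithmic gap.

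## A Proof of Theorem 4.1

We use Example 1 with $\phi=(y,\mathbf 1_{y=+1}\xi^+,\mathbf 1_{y=-1}\xi^-)$. We take $C$ large enough that the stated range lies in $[d_0,K]$ and $K^{-C}\le\eta^2/2$. Set $r_d=0$ for any $d\ge d_0$ without a prescribed target. We may assume the range is nonempty, so $1/\gamma$ and $1/\epsilon$ are at most $K$.

Write $\mathrm{poly}(K)$ for $K^{O(1)}$, and $X\lesssim Y$ for $X\le a^{-O(1)}Y$. These exponents are absolute and independent of $C_1,C_2,C_3$, which are chosen large in that order.

Fix $d\in[d_0,K]$. From now on, $\xi^y$ denotes the first $d$ features. For an orthogonal matrix $O$, let $f_O\in\mathcal F_\phi$ equal $\xi^+$ on the positive class and $O\xi^-$ on the negative class.

### A.1 Each class is rigid

Fix a class and suppress $y$ where possible. Let $\nu$ be its regular positive-pair law, and define
$$L^y(f)=-\mathbb E_\nu f(x)^\top f(x')+\mathbb E_{x\sim\mu_y}\log\mathbb E_{x'\sim\mu_y}e^{f(x)^\top f(x')}.$$
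The density of $\nu$ relative to $\mu_y\otimes\mu_y$ is a product. Its first factor is $(1-\rho)\exp(\ell_{x_1}\mathbf 1\{x_1=x_1'\})$, and its other factors are $1+\rho_ix_ix_i'$. In each case, factor $i$ is a constant times $e^{\xi_i(x)\xi_i(x')}$.

Let $P$ be $\nu$ with $\rho_i$ replaced by zero for $i>d$. Then $P(x'\mid x)\propto\mu_y(x')e^{\xi(x)^\top\xi(x')}$. Given $f$, put
$$t(x,x')=f(x)^\top f(x')-\xi(x)^\top\xi(x')-c(x),$$
where $c(x)$ is chosen so that $\mathbb E_P[e^t\mid x]=1$. Set
$$B=\mathbb E_P[e^t-1-t]=-\mathbb E_Pt\ge0.$$

We can write $P$ as the average of $A_z\otimes A_z$ over $z\sim\mu_y$. Under the product law $A_z$, coordinate $i\le d$ copies $z_i$ with probability $\sqrt{\rho_i}$ and is otherwise resampled. Coordinates $i>d$ are uniform. Each value of each coordinate has $A_z$-probability at least $p/2$. Let $\mathbb E_z$ denote expectation over independent views from $A_z$, and put $B_z=\mathbb E_z[e^t-1-t]$.

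**Lemma A.1.** *Every $d$-dimensional $f$ satisfies $L^y(f)-L^y(\xi)\ge B/(4K)$.*

*Proof.* For nonempty $J\subseteq\{d+1,\dots,K\}$, let $x_J=\prod_{i\in J}x_i$ and $\rho_J=\prod_{i\in J}\rho_i$. Since $d\nu/dP=1+\sum_J\rho_Jx_Jx'_J$,
$$L^y(f)-L^y(\xi)=-\mathbb E_\nu t=B-\sum_J\rho_J\,\mathbb E_{z\sim\mu_y}\big\|\mathbb E_z[fx_J]\big\|^2.\tag{2}$$
This settles the case $d=K$. Otherwise let $v=\rho_d(1-\rho_d)$. We claim that every family $\mathcal J$ of at most $K$ such sets satisfies
$$\sum_{J\in\mathcal J}\big\|\mathbb E_z[fx_J]\big\|^2\le\frac{B_z}{v\,(1-1/(8K))}.\tag{3}$$

Let $v_i$ be the variance of $\xi_i$ under $A_z$. For $2\le i\le d$ we have $v_i=\beta_i(1-\rho_i)\ge v$. Also $v_1\ge1/\mathrm{poly}(K)\ge v$. The standardized features $\xi_1,\dots,\xi_d$ and the functions $x_J$, $J\in\mathcal J$, form a mean-zero orthonormal family $(\varphi_i)$. Pointwise, $\sum_i\varphi_i^2\le N:=3K/p$.

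Let $G$ be the Gram matrix of the vectors $\mathbb E_z[f\varphi_i]$, which has rank at most $d$. Let $G^0=\operatorname{diag}(v_1,\dots,v_d,0,\dots,0)$ and $\Delta=\|G-G^0\|_F$. Then
$$(G-G^0)_{ij}=\mathbb E_z[\varphi_i(x)\varphi_j(x')\,t(x,x')].$$
Let $I_{\mathcal J}$ be the coordinate projection onto $\mathcal J$. By Eckart–Young, $G^0$ is a best rank-$d$ approximation of $G^0+vI_{\mathcal J}$. Comparing it with $G$ gives the first bound below, and Cauchy–Schwarz gives the second:
$$\sum_{J\in\mathcal J}G_{JJ}\le\min\Big\{\frac{\Delta^2}{2v},\ \sqrt K\Delta\Big\}\le\frac{s\Delta}{2v},\qquad s:=\min\Big\{\Delta,\frac1{8KN}\Big\}.$$
The last inequality uses $v\le2a$ and the choice of $C_1$.

We may assume $\Delta>0$. For $|u|<1$, convex duality gives
$$e^t-1-t\ge ut-\big[(1+u)\log(1+u)-u\big]\ge ut-\tfrac12u^2(1+|u|).$$
Take $u=(s/\Delta)\sum_{i,j}(G-G^0)_{ij}\varphi_i(x)\varphi_j(x')$. Then $|u|\le sN\le1/(8K)$, $\mathbb E_zu^2=s^2$, and $\mathbb E_z[ut]=s\Delta$. Hence $B_z\ge\frac12s\Delta\,(1-1/(8K))$, which proves (3).

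Apply (3) once to the family of singletons, and separately to each larger set. We have $\rho_{d+1}/\rho_d\le1-1/(2K)$ and $\sum_{|J|\ge2}\rho_J\le4K^2a^2$. The sum in (2) is therefore at most
$$\frac{1-1/(2K)+4K^2a}{(1-2a)(1-1/(8K))}\,B\le\Big(1-\frac1{4K}\Big)B.\qquad∎$$

**Lemma A.2.** *Let $\mathcal E_y=L^y(f)-L^y(\xi)$. With expectations under $\mu_y$:*

*(a) $(\mathbb E\|f-\mathbb Ef\|)^2\lesssim1+\mathcal E_y$.*

*(b) There is an absolute $C_0$ such that, if $\mathcal E_y\le a^{C_0}$, then $\mathbb E\|f-O\xi\|\lesssim\mathcal E_y^{1/4}$ for some orthogonal $O$.*

*Proof.* Let $\omega_z=\mathbb E_z|t|$ and $\omega=\mathbb E_P|t|$. Since $e^t-1-t\ge\frac13\min(t^2,|t|)$, Lemma A.1 gives $\omega\lesssim\sqrt{\mathcal E_y}+\mathcal E_y$. For any test functions $\varphi,\psi$ with $\mathbb E_z\psi=0$,
$$\big|\mathbb E_z[f\varphi]^\top\mathbb E_z[f\psi]-\mathbb E_z[\xi\varphi]^\top\mathbb E_z[\xi\psi]\big|\le\|\varphi\|_\infty\|\psi\|_\infty\,\omega_z.\tag{4}$$

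Write $f=b_z+M_z\xi+q_z$, where $q_z$ is orthogonal in $L^2(A_z)$ to affine functions of $\xi$. Define
$$\psi_i=(\xi_i-\mathbb E_z\xi_i)/v_i,\qquad\psi_0=1-\sum_i(\mathbb E_z\xi_i)\psi_i.$$
These functions have supremum norm $\lesssim1$, and they extract the coefficients: $\mathbb E_z[f\psi_i]=M_ze_i$ and $\mathbb E_z[f\psi_0]=b_z$. Thus (4) gives
$$\|M_z^\top M_z-I\|+\|M_z^\top b_z\|\lesssim\omega_z.\tag{5}$$

Next let $\psi$ be the sign of the $j$-th coordinate of $q_z$, minus the projection of that sign onto affine functions of $\xi$. Then $\|\psi\|_\infty\lesssim1$, $\mathbb E_z\psi=0$, $\mathbb E_z[\xi\psi]=0$, and $\mathbb E_z[f_j\psi]=\mathbb E_z|q_{z,j}|$. Using (4) with $\varphi=\psi$ and summing over $j$ gives
$$\mathbb E_z\|q_z\|\lesssim\sqrt{\omega_z}.$$

We now join these local approximations. If $z$ and $z'$ differ in one coordinate, then $A_z\le(2/p)A_{z'}$. The two affine parts differ by $q_{z'}-q_z$, so testing against $\psi_0,\dots,\psi_d$ gives
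$$D(z,z'):=\|b_z-b_{z'}\|+\|M_z-M_{z'}\|\lesssim\sqrt{\omega_z}+\sqrt{\omega_{z'}}.$$
Connect independent $z,z^*\sim\mu_y$ by replacing one coordinate at a time. Every intermediate point has law $\mu_y$, so $\mathbb ED(z,z^*)\lesssim\sqrt\omega$. By Markov's inequality, we can fix $z^*$ for which this bound holds on average over $z$ and $\omega_{z^*}\le3\omega$. The laws $A_z$ average to $\mu_y$, so
$$\mathbb E\|f-b_{z^*}-M_{z^*}\xi\|\lesssim\sqrt\omega.$$

By (5), $\|M_{z^*}\|\lesssim1+\sqrt\omega$, which gives (a). Under the hypothesis of (b), the left side of (5) at $z^*$ is at most $1/2$. The polar factor $O$ of $M_{z^*}$ then satisfies $\|M_{z^*}-O\|+\|b_{z^*}\|\lesssim\omega$, which gives (b). ∎

### A.2 From angles to downstream error

Let $R_\theta$ rotate the first two coordinates by $\theta$ and fix the others. Call an input *typical* if it is regular and $\bar x_1=0$. Let $\operatorname{err}(f)$ be $L_{\rm clf}(f)$ computed on typical inputs. These have mass at least $1-p-\eta$, so
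$$|L_{\rm clf}(f)-\operatorname{err}(f)|\le\epsilon/4.\tag{6}$$

**Lemma A.3.** *(a) If $\mathbb E_\mu\|f-f_O\|\le\zeta\le a$, then $|\operatorname{err}(f)-\operatorname{err}(f_O)|\le\mathrm{poly}(K)\sqrt{\zeta/a}$.*

*(b) There is $\theta_d\in[0,\pi/4]$ with $|\operatorname{err}(f_{R_{\theta_d}})-r_d|\le\epsilon/4$.*

*Proof.* On typical inputs,
$$\xi^y_{\mathcal A}=(\sigma,c_2^y\bar x_2,\dots,c_d^y\bar x_d),\qquad c_i^y=\sqrt{\beta_i^y\rho_i^y}\ge a,$$
where $\sigma=\sqrt\rho\,\ell_0/\sqrt{\ell_0+\ell_1}+(1-\sqrt\rho)\,\mathbb E\xi_1$. The function $q\mapsto q\log(1+c/q)$ is increasing for $c>0$, so $\mathbb E\xi_1\ge0$. Hence $1/\mathrm{poly}(K)\le\sigma\le1$.

(a) For every unit vector $w$ and $s\le\sigma/4$,
$$\Pr\big[|w^\top\xi^y_{\mathcal A}|\le s\big]\le\frac{8Ks}{\sigma a}.$$
Indeed, if $|w_i|\le\sigma/(8K)$ for all $i\ge2$, the event is empty. Otherwise one independent summand is uniform with half-width at least $\sigma a/(8K)$.

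By Jensen's and Markov's inequalities, $\|f_{\mathcal A}-(f_O)_{\mathcal A}\|>s$ on at most a $2\zeta/s$ fraction of typical inputs. Take $s=\sqrt{\zeta a}$. Every unit classifier then makes the same prediction on both representations, except with the claimed probability.

(b) By (a), the error is continuous in $\theta$, so it suffices to examine the endpoints. At $\theta=\pi/4$, the first two coordinates of the two classes have polar angles within $O(a/\sigma)$ of $0$ and $\pi/4$, respectively. A line through the origin separates them, so the error is zero.

At $\theta=0$, couple the classes using the same $\bar x_i$. A classifier computes $w_1\sigma+Y_y$, where $Y_y=\sum_{i\ge2}w_ic_i^y\bar x_i$. If $Y_+\equiv0$, the two predictions coincide. Otherwise rescale so that $\mathbb EY_+^2=1$. Since $|c_i^-/c_i^+-1|\le3\iota$, we have $\mathbb E(Y_+-Y_-)^2\le9\iota^2$.

A sum of independent uniform variables is log-concave, and a log-concave density of variance one is at most one (Lovász and Vempala, 2007, Lemma 5.5). The predictions therefore differ with probability at most $9\iota^2/s^2+2s$ for any $s>0$. At $s=\iota^{2/3}$ this equals $\epsilon/2$. The error is thus at least $1/2-\epsilon/4$, and the intermediate value theorem completes the proof. ∎

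### A.3 The hinge

The angles $\theta_d$ depend only on the regular inputs, so we may use them to define $T$. Put $\delta=a^2$, $\theta_{d_0-1}=0$, and $h_j=2\tan\theta_{j-1}-2\tan\theta_j$. Set
$$T=\operatorname{diag}(\delta^2,\delta^2,1,\dots,1)+\delta\sum_{j=d_0}^K\big(h_je_2e_j^\top+e_je_1^\top\big).$$
Let $T_d$ be its leading $d\times d$ block.

If an invertible matrix has polar decomposition $M=US$, then every orthogonal $O$ satisfies
$$\langle M,U-O\rangle=\tfrac12\operatorname{tr}\big(S(U-O)^\top(U-O)\big)\ge\tfrac12\sigma_{\min}(M)\|U-O\|_F^2.\tag{7}$$

**Lemma A.4.** *We have $\sigma_{\min}(T_d)\ge\delta^2/\mathrm{poly}(K)$. The polar factor $U$ of $T_d$ satisfies $\|U-R_{\theta_d}\|_F\le\mathrm{poly}(K)\,\delta$.*

*Proof.* Write $T_d=\begin{pmatrix}\delta^2I_2&\delta F\\\delta H&I\end{pmatrix}$. The sum of the $h_j$ telescopes, so
$$X:=I_2-FH=\begin{pmatrix}1&0\\2\tan\theta_d&1\end{pmatrix}.$$
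The singular values of $X$ lie in $[1/3,3]$. Multiplying $X$ on the left by the rotation through $-\theta_d$ gives a symmetric matrix with determinant one and positive trace. Hence the polar factor of $X$ is the rotation through $\theta_d$.

Block inversion gives
$$\delta^2T_d^{-1}=\begin{pmatrix}X^{-1}&-\delta X^{-1}F\\-\delta HX^{-1}&\delta^2(I+HX^{-1}F)\end{pmatrix},$$
which proves the first claim.

A matrix and its inverse transpose have the same polar factor. Thus $M'=T_d+\delta^2T_d^{-\top}$ has polar factor $U$, while $M=X^{-\top}\oplus I$ has polar factor $R=R_{\theta_d}$. Moreover $\|M-M'\|_F\le\mathrm{poly}(K)\delta$. Applying (7) to both matrices gives
$$\tfrac16\|R-U\|_F^2\le\langle M,R-U\rangle\le\langle M-M',R-U\rangle.$$
Cauchy–Schwarz gives the second claim. ∎

### A.4 Proof of the main result

Let $V_0(f)$ and $V_1(f)$ be the averages of $\|f_{\mathcal A}\|^2$ over regular and rare inputs, respectively. Let $Z_{\rm same}(x)$ and $Z_{\rm other}(x)$ average $e^{f(x)^\top f(x')}$ over the class of $x$ and the other class. Put
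$$L_d^\star=-\log2+\tfrac12\sum_yL^y(\xi^y),\qquad\mathcal E=\tfrac12(\mathcal E_++\mathcal E_-)\ge0.$$
The positive-pair term of the loss is $(1-\eta)V_0+\eta V_1$, so
$$L_\infty(f)=L_d^\star+\mathcal E+\mathbb E\log\Big(1+\frac{Z_{\rm other}}{Z_{\rm same}}\Big)+\eta\,(V_0-V_1)(f).\tag{8}$$

Under $f_O$, bridge $(i,j)$ has mean representation $\frac a2(T_{ij}e_i+Oe_j)$, where basis vectors beyond $d$ are read as zero. The norms of all other mean representations are independent of $O$. Therefore
$$(V_0-V_1)(f_O)=\text{const}-\frac{pa^2}{8K^2}\langle T_d,O\rangle.\tag{9}$$

**Step 1: The classes barely repel under $f_U$.** Let $\beta=\operatorname{artanh}\rho$ and $\beta'=\operatorname{artanh}\rho'$. By Lemma A.4, a score between different classes is at most $\sqrt{\beta\beta'}\sum_{i=3}^{2k+2}x_ix_i'+\ell_1+1$. Also $Z_{\rm same}\ge e^{-\ell_1}(\cosh\beta\cosh\beta')^k$. We have $\beta-\beta'\ge\iota\rho$ and
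$$\cosh\beta\cosh\beta'=\cosh^2\tfrac{\beta+\beta'}2+\sinh^2\tfrac{\beta-\beta'}2.$$
It follows, by the choice of $C_3$, that
$$\frac{Z_{\rm other}}{Z_{\rm same}}\le e^{2\ell_1+1}\Big(\frac{\cosh^2\sqrt{\beta\beta'}}{\cosh\beta\cosh\beta'}\Big)^k\le\mathrm{poly}(K)\,e^{-\Omega(\epsilon^3\gamma^2k)}\le\eta^2.$$

For Steps 2–4, let $f$ be any representation with
$$L_\infty(f)\le L_\infty(f_U)+\eta^2.\tag{10}$$
By (8), such an $f$ satisfies
$$\mathcal E+\eta(V_0-V_1)(f)\le\eta(V_0-V_1)(f_U)+2\eta^2.\tag{11}$$

**Step 2: Each class keeps its shape.** Let $m_y=\mathbb E_{\mu_y}f$. Jensen's inequality gives $V_0(f)\ge\frac12\sum_y\|m_y\|^2$.

A rare input has view law $\sum_y\pi_yQ_y$ with $Q_y\le(2/p)\mu_y$. For this input, $\|f_{\mathcal A}\|^2\le\sum_y\pi_y\|\mathbb E_{Q_y}f\|^2$. Expand each square around $m_y$. The linear terms vanish on averaging, because rare inputs have view marginal $\mu$. Lemma A.2(a) then gives
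$$(V_1-V_0)(f)\le\frac4{p^2}\max_y\big(\mathbb E_{\mu_y}\|f-m_y\|\big)^2\lesssim1+\mathcal E.$$
Since $V_0(f_U)\le\mathrm{poly}(K)$, inequality (11) implies $\mathcal E\lesssim\eta(1+\mathcal E)$. For large $C_2$, this forces $\mathcal E\lesssim\eta$.

Lemma A.2(b) now applies to both classes. A common orthogonal transformation changes neither loss, so we may assume that, for some orthogonal $O$,
$$\mathbb E_\mu\|f-f_O\|\lesssim\eta^{1/4}.\tag{12}$$

**Step 3: The bridges determine $O$.** The inequality $\|u\|^2\ge\|u'\|^2+2u'^\top(u-u')$ and (12) give $V_0(f_O)-V_0(f)\lesssim\eta^{1/4}$. Rare inputs have view densities at most $4/p$ relative to $\mu$, so also $|V_1(f)-V_1(f_O)|\lesssim\eta^{1/4}$.

Insert these bounds into (11), discard $\mathcal E\ge0$, and use (9). The result is $\langle T_d,U-O\rangle\lesssim\eta^{1/4}$. By (7) and Lemma A.4,
$$\|O-U\|_F\lesssim\eta^{1/8}.$$

**Step 4: Downstream error.** For large $C_2$, Steps 2 and 3 and Lemma A.4 give
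$$\mathbb E_\mu\|f-f_{R_{\theta_d}}\|\le\mathrm{poly}(K)\,a^2.$$
By Lemma A.3(a), the two errors on typical inputs differ by at most $\mathrm{poly}(K)\sqrt a\le\epsilon/4$. Together with Lemma A.3(b) and (6), this gives $|L_{\rm clf}(f)-r_d|\le\epsilon$. Since $f_U\in\mathcal F_\phi$, the theorem follows for $n=\infty$.

**Step 5: Finitely many negatives.** Let $q_n$ be the probability that every view $x$ occurs at least $(1-n^{-1/4})n\mu(x)$ times among the negatives. The view set is finite, so $1-q_n=O(e^{-c\sqrt n})$, with constants depending only on the task. This event is independent of the positive pair, and the integrand of $L_n$ is nonnegative. Hence every $f$ satisfies
$$L_n(f)\ge q_n\big(L_\infty(f)+\log n+\log(1-n^{-1/4})\big).$$
Also $L_n(f_U)=\log n+L_\infty(f_U)+o(1)$. For all large $n$, uniformly in $f$, the inequality $L_n(f)\le L_n(f_U)+\eta^2/2$ therefore implies (10). Choosing $n_0$ to work for all $d\le K$ completes the proof. ∎

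Steps 1 and 2 also show that $|\inf L_\infty-L_d^\star|\lesssim\eta$. Meanwhile,
$$L_d^\star-L_{d+1}^\star=\beta_{d+1}\rho_{d+1}-\log\cosh\beta_{d+1}\ge a^2/2.$$
Thus the optimal loss decreases strictly with $d$, as claimed in Section 4.1.

## B Proof of Theorem 4.3

The main step shows that a low-dimensional representation cannot have large variance without a large log-partition function.

**Lemma B.1.** *Let $g,g'$ be independent copies of a finitely supported mean-zero vector in $\mathbb R^d$, and let $m\in\mathbb R^d$. Put $\Lambda=\log\mathbb E_{g'}e^{(m+g)^\top g'}\ge0$. Then*
$$\mathbb E\|g\|^2\le12\sqrt d\,(1+\mathbb E\Lambda).$$

*Proof.* Let $b=m^\top g$. For $s>0$, consider the event
$$H_s=\big\{\|g\|^2\ge s,\ \ \Lambda+|b|\le s/(4\sqrt d)\big\}.$$
Let $I_s$ be the expectation of $e^{g^\top g'}$ times the indicator that both copies lie in $H_s$. Writing $g^\top g'=(m+g)^\top g'-m^\top g'$ gives
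$$I_s\le\Pr[H_s]\,e^{s/(2\sqrt d)}.$$

Now condition both copies on $H_s$. Every moment $\mathbb E(g^\top g')^j=\|\mathbb Eg^{\otimes j}\|^2$ is nonnegative, and the second moment is at least $s^2/d$. Dropping the odd moments and applying Jensen's inequality gives
$$I_s\ge\Pr[H_s]^2\cosh(s/\sqrt d).$$
Hence $\Pr[H_s]\le2e^{-s/(2\sqrt d)}$. Integrating over $s$ yields
$$\mathbb E\|g\|^2\le4\sqrt d\,(1+\mathbb E\Lambda+\mathbb E|b|).$$
Finally, convexity gives $\log\mathbb Ee^b\le\mathbb E\Lambda$. Since $\mathbb Eb=0$, we have $\mathbb E|b|\le2\mathbb E\log(1+e^b)\le2(\mathbb E\Lambda+\log2)$. ∎

*Proof of Theorem 4.3.* We may assume $\gamma\sqrt d\le1/48$. Write $f=m_y+g$, where $m_y$ is the mean of class $y$. Define $\Lambda$ within each class as in Lemma B.1. Let $\chi=\mathbf 1\{y(x)\ne y(x^+)\}$ and $w=m_+-m_-$, and put
$$M(x)=y(x)\,w^\top f(x),\qquad V=\mathbb E\|g\|^2,\qquad X=\tfrac12\mathbb E\big[\chi\|f(x)-f(x^+)\|^2\big].$$

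By (1), $\mathbb Ef(x)^\top f(x^+)\le\mathbb E\|m_y\|^2+\gamma V-X$. Jensen's inequality on the other class gives
$$\log\mathbb E_{x'}e^{f(x)^\top f(x')}\ge-\log2+f(x)^\top m_y+\log(e^\Lambda+e^{-M}).$$
The last term is at least both $\Lambda$ and $\log(1+e^{-M})$. Therefore
$$L_\infty(f)+\log2\ge X+\tfrac12\mathbb E\Lambda+\tfrac12\mathbb E\log(1+e^{-M})-\gamma V.$$
Lemma B.1 gives $\gamma V\le\frac14\mathbb E\Lambda+12\gamma\sqrt d$.

Since $\mathbb E\chi\le2\eta$, the representation $\sqrt s\,y(x)e_1$ has loss at most $-\log2+4\eta s+e^{-2s}$. Thus $\inf_{\mathcal F}L_\infty\le-\log2+2\eta\log(e/\eta)$. Let $\zeta$ be the expression inside the $O(\cdot)$ in the theorem. We conclude that
$$X+\gamma V+\mathbb E\log(1+e^{-M})=O(\zeta).\tag{13}$$

It remains to pass from views to inputs. Write $g^+=g(x^+)$. Conditional independence of the views gives $\mathbb E[(1-\chi)g^\top g^+]\ge0$. Applying (1) to the coordinates of $g$ then shows that $\mathbb E[\chi\|g\|^2]\le\gamma V$.

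When $\chi=1$, the vector $u=y(x)(f(x)-f(x^+))$ equals $w+y(x)(g-g^+)$. Hence $u^\top w\le\frac32\|u\|^2+\|g\|^2+\|g^+\|^2$. By symmetry of the positive pair,
$$\mathbb E[\chi M]=\tfrac12\mathbb E[\chi\,u^\top w]\le\tfrac32X+\gamma V.$$
Jensen's inequality, conditional on $(\bar x,x^+)$, and (13) now give
$$\mathbb E\log\big(1+e^{-y(x^+)w^\top f_{\mathcal A}(\bar x)}\big)\le\mathbb E\log(1+e^{-M})+\mathbb E[\chi M]=O(\zeta).$$
The left side is at least $\log2$ times $\Pr[y(x^+)\,w^\top f_{\mathcal A}(\bar x)\le0]$. Since $y(x^+)\ne\bar y$ with probability at most $\eta$, it follows that $L_{\rm clf}(f)=O(\zeta)$. ∎
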